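\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vpl}{\mathbb{V}_{\mathrm{pl}}}
\newcommand{\Dpl}{\Delta_{\mathrm{pl}}}
\newcommand{\DD}{\mathcal{D}}

\title{\LARGE\bf The Price of Planarity for Markov Chain Patrols\\
in Stackelberg Surveillance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a robot that patrols $n$ locations according to a Markov
chain, against an omniscient intruder who needs $\tau$ steps to complete an
attack. Duan, Paccagnan and Bullo showed that the capture probability is at
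most $\tau/n$, with equality on the complete graph when $\tau$ divides $n$. We
ask how far this bound can be lowered for planar roadmaps, and we write the
best capture probability over all planar graphs as $(\tau-\Delta)/n$. For fixed
$\tau\geq2$ and $n\to\infty$, we show that $\tau-\Delta$ lies between
$(\sqrt{\tau+2}-1)^2$ and its integer part, up to $o(1)$. We then prove that
$\Delta=(2+o(1))\sqrt\tau$ whenever $\tau\to\infty$ and
$\tau=o(n^{4/5}/\log^{2/5}n)$. The exponent $4/5$ is sharp: from this point up
to $\tau=n^{5/6}$, the loss $\Delta$ equals $n^2/\tau^2$ within a factor
$O(\log n)$. The impossibility results hold for every Markov chain on every
planar graph, and they are matched by explicit graphs and strategies.
\end{abstract}

\begin{IEEEkeywords}
Stochastic robotic surveillance, Markov chains, Stackelberg game, planar
graphs, crossing lemma
\end{IEEEkeywords}

\section{Introduction}
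\subsubsection*{Problem description and motivation}
A surveillance agent moves on a graph with $n$ nodes according to a Markov
chain. An intruder who knows the chain and sees the agent picks a node and a
moment to attack, and is captured if the agent reaches that node within $\tau$
steps. Duan, Paccagnan and Bullo~\cite{DPB} proved that no graph and no chain
guarantee a capture probability above $\tau/n$. They also showed that the bound
is attained when $\tau$ divides $n$: the agent cycles through $\tau$ groups of
$n/\tau$ nodes and picks a random node in each.

This strategy needs a complete bipartite graph between consecutive groups, so
it cannot be laid out in the plane once the groups have three nodes. The
roadmap of a robot that moves along the corridors of one floor, with a node at
each junction, is planar. The planar graphs solved in~\cite{DPB} are far from
the bound; for $\tau\ll n$, the star achieves about
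$\lfloor\tau/2\rfloor/n$. We study how much of this loss is forced by
planarity.

\subsubsection*{Related work}
The omniscient intruder model goes back to~\cite{BGA,AS}. Besides the bound
$\tau/n$, the paper~\cite{DPB} analyzes complete, star and line graphs. John
\emph{et al.}~\cite{JDDMB} extend the bound to node-dependent attack durations
and design strategies for complete and complete bipartite graphs. Chains with
several states per node are studied in~\cite{JDMB}; here, as in~\cite{DPB},
there is one state per node. For history-dependent strategies, Br\'azdil
\emph{et al.}~\cite{BHKRA} prove the same bound and, when $\tau$ divides $n$,
characterize the digraphs that attain it exactly. To our knowledge, no
quantitative improvement of $\tau/n$ has been published for the class of planar
graphs.

Our proofs build on several known ideas. For short attacks we use planar
separators~\cite{LT}. For long attacks we use the crossing
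lemma~\cite{ACNS,Leighton}, through its sampling proof due to Chazelle, Sharir
and Welzl (see~\cite{AZ}) and in the form that counts intersecting
pairs~\cite{PT}. Crossings of flows were used to bound Laplacian eigenvalues of
planar graphs in~\cite{BLR,KLPT}. Our chains are not reversible, and we
reduce the number of crossings by rerouting the trajectories along noncrossing
strands of the stationary flow. The cost of the rerouting is controlled by an
entropy estimate in the spirit of~\cite{BDKY}. A related obstruction is known
in fluid mechanics, where steady two-dimensional flows can accelerate diffusion
only to a limited extent~\cite{BCM}. Finally, one of our constructions uses
visibility drawings~\cite{TT} and the tilted operator method for tail
bounds~\cite{Lezaud}.

\subsubsection*{Contributions}
Let $\Vpl$ be the largest capture probability that a Markov chain can guarantee
on a planar graph with $n$ nodes, and let $\Dpl=\tau-n\Vpl$. Our results,
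collected in Theorem~\ref{thm:main}, are as follows.
\begin{enumerate}
\item For fixed $\tau\geq2$ and $n\to\infty$, the numerator $\tau$ of the
universal bound can be replaced by $(\sqrt{\tau+2}-1)^2+o(1)$ on planar graphs,
and planar graphs asymptotically achieve the integer part of
$(\sqrt{\tau+2}-1)^2$. The new bound is thus asymptotically exact when $\tau+2$
is a perfect square.
\item If $\tau\to\infty$ and $\tau=o(n^{4/5}/\log^{2/5}n)$, then
$\Dpl=(2+o(1))\sqrt\tau$.
\item The behavior changes at $\tau=n^{4/5+o(1)}$. For large $n$ and
$n^{4/5}/\log^{2/5}n\leq\tau\leq n^{5/6}$, the quantity $\Dpl$ is within a
factor $O(\log n)$ of $n^2/\tau^2$, which decreases with $\tau$.
\end{enumerate}
The following picture guides the proofs. The agent must make its position
unpredictable, and in the plane it has two ways to do so. It can pass through a
frequently visited hub every $L$ steps. This wastes $L$ steps before the first
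hub and $\tau/L$ steps at hubs, hence at least $2\sqrt\tau$ steps.
Alternatively, it can diffuse across $n/\tau$ parallel lanes, which takes
$(n/\tau)^2$ steps.

\subsubsection*{Paper organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} contain preliminaries and the
problem statement. Section~\ref{sec:upper} bounds the capture probability from
above. Section~\ref{sec:strategies} constructs strategies and combines the
bounds. Two technical lemmas are proved in the appendices.

\subsubsection*{Notation}
The letters $c$ and $C$ denote positive absolute constants that may change from
one occurrence to the next, whereas $C_1,C_2,C_3$ are fixed absolute constants.
Logarithms are natural, $x^+=\max\{x,0\}$, and $\one$ denotes an indicator.

\section{Preliminaries}\label{sec:prelim}
\subsection{Markov chains and hitting times}
Let $X_0,X_1,\dots$ be a Markov chain on $V=\{1,\dots,n\}$ with transition
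matrix $P=\{p_{ij}\}$. We write $\PP_i$ and $\EE_i$ when $X_0=i$, and $T_{ij}$
for the first time $t\geq1$ at which this chain is at $j$. If $P$ is
irreducible, $\pi$ denotes its stationary distribution. Given a set
$H\subseteq V$, whose elements we call \emph{hubs}, let
\begin{equation*}
\sigma=\min\{t\geq0\mid X_t\in H\},
\end{equation*}
with $\min\emptyset=\infty$.

\subsection{Planar graphs}
The transition diagram of $P$ has an arc $(i,j)$ whenever $p_{ij}>0$. We call
$P$ \emph{planar} if this diagram is planar when directions are ignored. We use
three classical facts.
\begin{itemize}
\item[(F1)] A simple planar graph with $k$ nodes has at most $3k$ edges.
\item[(F2)] For $1\leq r\leq n$, every planar graph with $n$ nodes has a set of
at most $Cn/\sqrt r$ nodes whose removal leaves components of at most $r$
nodes~\cite{LT}.
\item[(F3)] Map the nodes of a simple graph to distinct points of the plane,
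and each edge to a polygonal curve between its endpoints. If the curves of any
two edges without a common endpoint are disjoint, then the graph is planar.
This is the Hanani--Tutte theorem~\cite{Tutte}, applied after a small
perturbation into general position.
\end{itemize}

\section{Problem formulation}\label{sec:problem}
Throughout, $n\geq3$ and the attack duration $\tau$ is an integer with
$2\leq\tau\leq n$. The intruder may attack any node $j$ while the agent is at
any node $i$. The \emph{capture probability} and the \emph{deficit} of a
strategy $P$ are therefore defined by
\begin{equation*}
\mu(P)=\min_{i,j}\PP(T_{ij}\leq\tau),\qquad \Delta(P)=\tau-n\mu(P).
\end{equation*}

\begin{problem}
Determine $\Vpl=\max\{\mu(P)\mid P\textup{ is planar}\}$ as a function of $n$
and $\tau$ or, equivalently, the smallest deficit $\Dpl=\tau-n\Vpl$.
\end{problem}

Thus $\Vpl$ is the smallest upper bound on the value of the game of~\cite{DPB}
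that holds for all planar roadmaps. It makes no difference whether the roadmaps
are directed, because adding reverse arcs preserves planarity.

The next lemma records the slack in the counting argument behind the bound
$\mu\leq\tau/n$. Let
\begin{equation*}
N_{ij}=\EE_i\,\#\{1\leq t\leq\tau\mid X_t=j\}.
\end{equation*}

\begin{lemma}[Deficit as surplus visits]\label{lem:surplus}
If $P$ is irreducible, then for every $i\in V$,
\begin{equation*}
\Delta=\sum_{j}(N_{ij}-\mu)=\sum_j(\tau\pi_j-\mu),
\end{equation*}
and every term of both sums is nonnegative.
\end{lemma}
\begin{proof}
We have $\sum_jN_{ij}=\tau$ and $N_{ij}\geq\PP(T_{ij}\leq\tau)\geq\mu$.
Moreover, $\sum_i\pi_iN_{ij}=\tau\pi_j$.
\end{proof}

A reducible chain has $\mu=0$ and $\Delta=\tau$.

\begin{remark}[Sparse nonplanar graphs]
For long attacks, sparsity alone does not force a deficit of order
$\sqrt\tau$. On $\mathbb{Z}_m\times\{0,1\}^k$, let each step increase the first
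coordinate by one and shift a fair random bit into the second. There are
$n=m2^k$ nodes and $2n$ arcs. Each node is occupied with probability $2^{-k}$
at one of the times $k,\dots,k+m-1$. Hence $\Delta\leq k-1<\log_2n$ for
$\tau=k+m-1$.
\end{remark}

\section{Upper bounds on the capture probability in planar graphs}
\label{sec:upper}
In this section, we first treat short attacks, for which a separator supplies
the hubs. We then treat long attacks, for which the hubs are the nodes of large
stationary probability.

\subsection{Short attacks}
Define
\begin{equation*}
\phi(\tau)=(\sqrt{\tau+2}-1)^2=\tau+3-2\sqrt{\tau+2}.
\end{equation*}

\begin{theorem}[Hub bound]\label{thm:hub}
Let $P$ be any strategy and let $H\subseteq V$. Suppose that, from each node
outside $H$, at most $r$ nodes (itself included) can be reached by directed
paths of length at most $\tau$ that avoid $H$. Then
\begin{equation*}
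(n-|H|-r)\,\mu(P)\leq\phi(\tau).
\end{equation*}
\end{theorem}
\begin{proof}
We may assume $H\neq V$. Let $L=\max_i\EE_i\min\{\sigma,\tau+1\}$, and start
the chain at a maximizer, which lies outside $H$. Among the times
$0,\dots,\tau$, let $N$ be the expected number spent in $H$, and let $U$ be the
expected number spent outside $H$ after time $\sigma$. Then $L+N+U=\tau+1$.

Each time counted by $U$ belongs to a run outside $H$ that directly follows a
visit to $H$. By the Markov property, $U\leq NL$. Therefore
\begin{equation*}
\tau+2=1+(L+N)+U\geq1+2\sqrt U+U,
\end{equation*}
that is, $U\leq\phi(\tau)$. On the other hand, at least $n-|H|-r$ nodes outside
$H$ can be visited by time $\tau$ only after $\sigma$, and each contributes at
least $\mu$ to $U$.
\end{proof}

\begin{corollary}[Planar and sparse graphs]\label{cor:short}
If $P$ is planar, then $n\mu\leq\phi(\tau)+C\tau n^{-1/3}$. If $P$ is any
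strategy with $m$ arcs, then
$n\mu\leq\phi(\tau)+\tau(\tau+2)m^{\tau/(\tau+1)}/n$.
\end{corollary}
\begin{proof}
Since $\mu\leq\tau/n$, Theorem~\ref{thm:hub} gives
$n\mu\leq\phi(\tau)+(|H|+r)\tau/n$. For the first claim, use (F2) with
$r=n^{2/3}$. For the second, let $H$ consist of the nodes of out-degree larger
than $d=m^{1/(\tau+1)}$. Then $|H|\leq d^\tau$, and we may take
$r=(\tau+1)d^\tau$.
\end{proof}

For fixed $\tau$, the bound $n\mu\leq\phi(\tau)+o(1)$ thus holds on all
digraphs with $o(n^{1+1/\tau})$ arcs.

\subsection{Long attacks}
The planar bound of Corollary~\ref{cor:short} says nothing once
$\tau\gg n^{2/3}$. To go further, we show that a planar chain spreads slowly
until it meets a node of large stationary probability.

\begin{lemma}[Slow spreading away from hubs]\label{lem:spread}
Let $P$ be planar and irreducible with rational entries, let $K\geq1$, and let
$H=\{j\mid\pi_j>K/n\}$. For an integer $\ell\geq2$, put
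\begin{equation*}
R_{ij}=\EE_i\,\#\{0\leq t<\min\{\sigma,\ell\}\mid X_t=j\}.
\end{equation*}
Then, for every $u>0$,
\begin{multline*}
\sum_{i,j}\pi_i\min\{R_{ij},u\}\\
\leq CKu+C\ell\big(K^2u\sqrt{\ell\log(n\ell)}\big)^{1/3}.
\end{multline*}
\end{lemma}

The proof is in Appendix~\ref{app:spread}. Roughly speaking, the nodes met
during $\ell$ steps without a hub typically receive at least about
$\ell^{-1/2}$ expected visits. If this is much more than $\mu$, then most of
those steps are surplus visits in the sense of Lemma~\ref{lem:surplus}.

\begin{theorem}[Deficit of planar strategies]\label{thm:long}
Let $\eta=\tau^{5/4}\sqrt{\log n}/n$. Every planar strategy satisfies
\begin{align}
\Delta&\geq(2-C\eta^{1/12})\sqrt\tau-C,\label{eq:sharp}\\
\Delta&\geq c\min\Big\{\sqrt\tau,\frac{n^2}{\tau^2\log n}\Big\}-C.
\label{eq:rough}
\end{align}
\end{theorem}
\begin{proof}
Both bounds hold when $\Delta=\tau$, so let $P$ be irreducible. Since $\mu$ is
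continuous in $P$, we may perturb the positive entries and assume that they are
rational. We derive some common estimates and then prove the two bounds.

\paragraph*{Common estimates}
Let $K\geq2$ and $2\leq\ell\leq\tau$, and take $H$ and $R_{ij}$ from
Lemma~\ref{lem:spread}. For $j\in H$ we have $\tau\pi_j\geq K\mu$, so
Lemma~\ref{lem:surplus} gives
\begin{equation}\label{eq:hubs}
|H|\mu\leq2\Delta/K,\qquad\pi(H)\leq2\Delta/\tau.
\end{equation}
Put $L_i=\sum_jR_{ij}=\EE_i\min\{\sigma,\ell\}$ and
$\rho_i=\sum_j\min\{R_{ij},\mu\}$. For $j\notin H$ we have
$N_{ij}-\mu\geq(R_{ij}-\mu)^+-\one_{\{i=j\}}$, and for $j\in H$ we have
$R_{ij}=0$. By Lemma~\ref{lem:surplus}, every node $i$ satisfies
\begin{equation}\label{eq:waste}
\Delta\geq\sum_{j\in H}(N_{ij}-\mu)+L_i-\rho_i-1,
\end{equation}
where the sum is nonnegative. Finally, Lemma~\ref{lem:spread} with
$u=\mu\leq\tau/n$ gives
\begin{equation}\label{eq:rho}
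\sum_i\pi_i\rho_i\leq\frac{CK\tau}{n}
+C\ell\big(K^2\eta\,\ell^{1/2}\tau^{-1/4}\big)^{1/3}.
\end{equation}

\paragraph*{Proof of \eqref{eq:rough}}
The minimum in~\eqref{eq:rough} equals $\sqrt\tau\min\{1,\eta^{-2}\}$. Take
$K=2$ and $\ell=\lfloor c_0\sqrt\tau\min\{1,\eta^{-2}\}\rfloor$, where
$c_0\in(0,1)$ is an absolute constant so small that the right side
of~\eqref{eq:rho} is at most $C+\ell/4$. There is nothing to prove if $\ell<2$
or $\Delta\geq\sqrt\tau/8$. Otherwise, by~\eqref{eq:hubs}, the stationary chain
has $\sigma<\ell$ with probability at most $\ell\pi(H)\leq1/4$. Hence
$\sum_i\pi_iL_i\geq3\ell/4$, and averaging~\eqref{eq:waste} over $\pi$ yields
$\Delta\geq\ell/2-C$.

\paragraph*{Proof of \eqref{eq:sharp}}
Let $\epsilon=\max\{\eta^{1/12},\tau^{-1/2}\}$. It suffices to show that
$\Delta\geq(2-C\epsilon)\sqrt\tau$. We may therefore assume that $\epsilon$ is
below a small absolute constant and that $\Delta\leq2\sqrt\tau$. Take
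$K=1/\epsilon$ and $\ell=\lceil\sqrt\tau/\epsilon\rceil\leq\tau$. Since
$\tau/n\leq\eta\leq\epsilon^{12}$, inequality~\eqref{eq:rho} gives
\begin{equation*}
\sum_i\pi_i\rho_i\leq C\epsilon^{11}+C\epsilon^{13/6}\sqrt\tau
\leq C\epsilon^2\sqrt\tau.
\end{equation*}
Let $\Gamma=\{i\notin H\mid\rho_i\leq\epsilon\sqrt\tau\}$. Markov's inequality
and~\eqref{eq:hubs} show that $\pi(\Gamma)\geq1-C\epsilon>0$. By
Lemma~\ref{lem:surplus},
\begin{equation}\label{eq:good}
|\Gamma|\mu\geq\tau\pi(\Gamma)-\Delta\geq(1-C\epsilon)\tau.
\end{equation}
Choose $a\in\Gamma$ with the largest $L_a$, and put $L=L_a$ and
$N=1+\sum_{j\in H}N_{aj}$. From~\eqref{eq:hubs}, \eqref{eq:waste} and
$\epsilon\sqrt\tau\geq1$ we obtain
\begin{equation}\label{eq:sum}
\Delta\geq N+L-7\epsilon\sqrt\tau.
\end{equation}
In particular, $L\leq3\sqrt\tau\leq3\epsilon\ell$.

It remains to bound the product $NL$ from below. Let
\begin{equation*}
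L'=\max_{i\in V}\EE_i\,\#\{0\leq t<\min\{\sigma,\tau+1\}\mid X_t\in\Gamma\}.
\end{equation*}
By the strong Markov property at the first visit to $\Gamma$, the maximum is
attained at some $i\in\Gamma$. For this node,
$\PP_i(\sigma\geq\ell)\leq L_i/\ell\leq3\epsilon$. Splitting the count at time
$\ell$ gives $L'\leq L+3\epsilon L'$.

Now start the chain at $a$. Each visit to $\Gamma$ at the times $1,\dots,\tau$
lies either in the initial run outside $H$ or in a run that directly follows a
visit to $H$. Hence
\begin{equation*}
|\Gamma|\mu\leq\sum_{j\in\Gamma}N_{aj}\leq NL'\leq\frac{NL}{1-3\epsilon}.
\end{equation*}
By~\eqref{eq:good}, $NL\geq(1-C\epsilon)\tau$. Thus
$N+L\geq2\sqrt{NL}\geq(2-C\epsilon)\sqrt\tau$, and the claim follows
from~\eqref{eq:sum}.
\end{proof}

\section{Near-optimal planar strategies}\label{sec:strategies}
In this section, we give two constructions and compare them with the bounds of
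Section~\ref{sec:upper}.

\subsection{Rings of parallel paths}
\begin{theorem}[Ring strategy]\label{thm:ring}
There is a planar strategy with
$n\mu\geq\lfloor\phi(\tau)\rfloor-\tau^2/n$.
\end{theorem}
\begin{proof}
Let $t=\lceil2\sqrt{\tau+2}\rceil$, $k=\lfloor t/2\rfloor-1$ and
$L=\lceil t/2\rceil-1$. Then $k,L\geq1$ and
\begin{equation*}
s:=\lfloor\phi(\tau)\rfloor=\tau+1-k-L\geq1.
\end{equation*}
Since $(k+1)(L+1)=\lfloor t^2/4\rfloor\geq\tau+2$, we have $s\leq kL$. Write
$s=s_1+\dots+s_k$ with integers $0\leq s_i\leq L$, and let
$w=\lceil(n-k)/s\rceil$.

Place $k$ hubs on a ring. Join hub $i$ to the next hub by $w$ parallel directed
paths with $s_i$ interior nodes each, or by a single arc if $s_i=0$. This graph
is planar. At each hub, the agent chooses a path uniformly at random and
follows it.

Every lap takes exactly $k+s\leq\tau$ steps, so attacks on hubs always fail.
Consider a node on a path that leaves hub $i$. From any start, the agent is at
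hub $i$ at one of the times $0,\dots,k+s-1$. With probability $1/w$, it then
reaches the node within $L$ more steps. Since $k+s-1+L=\tau$, we have
$\mu\geq1/w$.

The graph has $k+ws\geq n$ nodes. Remove interior nodes until $n$ nodes remain,
each time joining the predecessor of the removed node to its successor. This
preserves planarity and increases no hitting time. Finally,
$n/w\geq ns/(n+s)\geq s-\tau^2/n$.
\end{proof}

\subsection{Brick walls}
Rounding the number $w$ of paths costs up to $\tau^2/n$, which exceeds
$\sqrt\tau$ when $\tau>n^{2/3}$. The next construction allows a real width $w$,
and it also works without hubs.

\paragraph*{Chains from intervals}
Let $I_1,\dots,I_n$ be a cyclic sequence of intervals that cover $[0,w)$. From
node $i$, the agent draws $y$ uniformly from $I_i$ and moves to the next node
in the cyclic order whose interval contains $y$.

This chain is planar. Indeed, draw node $i$ as the radial segment with angle
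$2\pi i/n$ and radii in $1+I_i$. For each arc, choose one $y$ that produces it,
and draw the arc along the circle of radius $1+y$. No arc crosses a segment or
another arc, and contracting the segments gives a plane drawing.

An equivalent description uses a \emph{height} $Y\in[0,w)$. We scan the
intervals cyclically. If $Y\in I_i$, the agent spends one step to visit $i$,
and $Y$ is redrawn uniformly from $I_i$. Otherwise nothing happens. Scanning
$I_i$ averages the density of $Y$ over $I_i$. This operation is an orthogonal
projection in $L^2[0,w)$ that fixes the uniform density.

\paragraph*{The wall}
Fix integers $Q\geq1$ and $0\leq h\leq Q$ such that $w=(n-h)/(4Q)\geq2$. Let
$\kappa=\lfloor2w\rfloor-1$, and define the \emph{bricks}
\begin{equation*}
J_k=[\tfrac k2,\tfrac k2+1)\quad(0\leq k<\kappa),\qquad J_\kappa=[w-1,w).
\end{equation*}
They cover $[0,w)$, and consecutive bricks overlap in length at least $1/2$.
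The \emph{even layer} lists the $J_k$ with $k<\kappa$ even, and the \emph{odd
layer} lists those with $k<\kappa$ odd. Put
\begin{equation*}
\beta=4w-2\kappa-1\in[1,3),\qquad
r_q=\lfloor q\beta\rfloor-\lfloor(q-1)\beta\rfloor.
\end{equation*}
\emph{Course} $q$ consists of an even, an odd, an even and an odd layer,
followed by an \emph{end layer} made of one copy of $J_0$ and
$r_q\in\{1,2,3\}$ copies of $J_\kappa$. The end layer compensates for the gaps
that the other layers leave at the two sides.

The number $Q\beta$ is an integer. Hence $r_q$ has period $Q$, and courses
$1,\dots,Q$ contain $Q(2\kappa+1+\beta)=n-h$ bricks. After $h$ of these courses
we insert a hub, namely the interval $[0,w)$. The resulting cyclic sequence of
$n$ intervals defines a planar chain, which we call a \emph{brick wall}.

\begin{lemma}[Mixing and timing in a brick wall]\label{lem:wall}
There are absolute constants $C_1,C_2$ with the following properties. Suppose
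that, at the beginning of a course, $Y$ has a density of $L^2$ norm at most
$1$.
\begin{enumerate}
\item\label{it:mix} If $h=0$, then after at least $C_1w^2\log n$ courses the
density is within $1/n$ of the uniform density in $L^2$.
\item\label{it:time} For any placement of the hubs and any $m\leq\tau$, with
probability at least $1-1/n$, the number of bricks visited in the next $m$
courses is at most
\begin{equation*}
4m+C_2\big(\sqrt w\log n+\sqrt{\tau\log n/w}\big).
\end{equation*}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:wall}.

\begin{theorem}[Brick wall strategy]\label{thm:wall}
Let $n^{3/5}\leq\tau\leq n/3$ and
$\xi=\sqrt{n/\tau}\,\log n+\tau\sqrt{\log n/n}$. Then
\begin{equation*}
\Dpl\leq\min\Big\{2\sqrt\tau,\frac{Cn^2\log n}{\tau^2}\Big\}+C\xi.
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Note that $\xi\geq1$, and that $\xi=o(\tau)$
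uniformly in the stated range. We specify two walls and then analyze them
together.

\paragraph*{Choice of parameters}
Let $C_3=2C_2+15$. The first wall has
\begin{equation*}
D=\lceil\sqrt\tau/4\rceil,\qquad
Q=\lfloor(\tau-2\sqrt\tau-C_3\xi)/4\rfloor.
\end{equation*}
It has a hub after course $Q$ and after each earlier course whose index is a
multiple of $D$, so $h=\lceil Q/D\rceil\leq\sqrt\tau+1$. The second wall has no
hubs, and
\begin{equation*}
D=\Big\lceil\frac{2C_1n^2\log n}{\tau^2}\Big\rceil,\qquad
Q=\lfloor(\tau-4D-C_3\xi)/4\rfloor.
\end{equation*}
We use the second wall only if its $D$ is at most $\sqrt\tau$, since otherwise
the bound $2\sqrt\tau+C\xi$ already implies the theorem. In both cases,
$D\leq Q$, $\tau/5\leq Q\leq\tau/4$,
$2\leq2n/(3\tau)\leq w\leq5n/(4\tau)$, and
\begin{equation}\label{eq:budget}
4(Q+D)+h\leq\tau-C_3\xi+5.
\end{equation}

\paragraph*{Capture probability}
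Count each hub as part of the course that it follows. Start at any node $i$, so
that $Y$ is uniform on $I_i$. The density of $Y$ then has norm at most $1$
throughout the scan. Scan the rest of the current course and $Q+D$ further
courses.

The rest of the current course takes at most $8$ steps. The further courses
contain at most $h+2$ hubs. By Lemma~\ref{lem:wall}\ref{it:time}
and~\eqref{eq:budget}, with probability at least $1-1/n$, the number of steps
in the whole scan is at most
\begin{equation*}
8+(h+2)+4(Q+D)+2C_2\xi\leq\tau.
\end{equation*}

After the first $D$ further courses, the density of $Y$ is and remains within
$1/n$ of uniform. In the first wall this holds because a hub has been visited,
and in the second it follows from Lemma~\ref{lem:wall}\ref{it:mix}. Every node
occurs in the remaining $Q$ courses, and is visited there with probability at
least $1/w-1/n$. Hence $\mu\geq1/w-2/n$, and $n\mu\geq4Q-2$. The deficit is
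therefore at most $2\sqrt\tau+C\xi$ for the first wall and at most $4D+C\xi$
for the second.
\end{proof}

\subsection{The best capture probability over planar graphs}
\begin{theorem}[Price of planarity]\label{thm:main}
The following statements hold.
\begin{enumerate}
\item\label{it:a} For all $n\geq3$ and $2\leq\tau\leq n$,
\begin{equation*}
\lfloor\phi(\tau)\rfloor-\tau^2/n\leq n\Vpl\leq\phi(\tau)+C\tau n^{-1/3}.
\end{equation*}
\item\label{it:b} If $\tau\to\infty$ and $\tau=o(n^{4/5}/\log^{2/5}n)$, then
\begin{equation*}
\Dpl=(2+o(1))\sqrt\tau.
\end{equation*}
\item\label{it:c} If $n$ is sufficiently large and
$n^{4/5}/\log^{2/5}n\leq\tau\leq n^{5/6}$, then
\begin{equation*}
\frac{c\,n^2}{\tau^2\log n}\leq\Dpl\leq\frac{Cn^2\log n}{\tau^2}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Statement~\ref{it:a} combines Theorem~\ref{thm:ring} and
Corollary~\ref{cor:short}.

In~\ref{it:b} we have $\eta\to0$, so the lower bound on $\Dpl$ follows
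from~\eqref{eq:sharp}. For $\tau\leq n^{3/5}$, the upper bound follows from
Theorem~\ref{thm:ring}, because $\tau^2/n\leq n^{-1/10}\sqrt\tau$. For
$n^{3/5}\leq\tau\leq n^{4/5}$, it follows from Theorem~\ref{thm:wall}, because
$\xi\leq2n^{-1/10}\sqrt\tau\log n$.

In~\ref{it:c} we have $\eta\geq1$. The minimum in~\eqref{eq:rough} is then
$n^2/(\tau^2\log n)\geq n^{1/3}/\log n$, which absorbs the additive constant.
The upper bound follows from Theorem~\ref{thm:wall}, since $\tau\leq n^{5/6}$
implies $\tau/\sqrt n\leq n^2/\tau^2$, and hence $\xi\leq2n^2\log n/\tau^2$.
\end{proof}

\begin{remark}[Exact constants]
If $\tau=(k+1)^2-2$ for a fixed integer $k\geq1$, then $n\Vpl\to k^2$. For
$\tau=2$, the star strategy of~\cite{DPB} is thus asymptotically optimal among
all planar graphs and, by Corollary~\ref{cor:short}, among all digraphs with
$o(n^{3/2})$ arcs. For $\tau=7$, the universal bound is $7/n$, the star
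achieves about $3/n$, and the best planar graph achieves $(4+o(1))/n$.
\end{remark}

\section{Conclusion}
We studied how far the bound $\tau/n$ can be lowered for Markov chain patrols
on planar roadmaps. For growing $\tau$, the unavoidable loss is asymptotically
$2\sqrt\tau$ steps until $\tau$ reaches $n^{4/5+o(1)}$. From there to
$n^{5/6}$, it is $n^2/\tau^2$ within a logarithmic factor. We have not
determined that factor, the order of the loss for $\tau>n^{5/6}$, or the exact
constant for a fixed $\tau$ such that $\tau+2$ is not a square.

\appendices
\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
Let $z=1-1/\ell$ and $f_{xy}=\pi_xp_{xy}$. Both marginals of $f$ equal $\pi$.
Since $K\geq1$, we have $H\neq V$. For $a\notin H$, define
\begin{equation*}
G_a(y)=\sum_{t\geq0}z^t\,\PP_a(X_t=y,\ t<\sigma),\quad
g_a(y)=\frac{G_a(y)}{\pi_y}.
\end{equation*}
Then $G_a$ vanishes on $H$ and $\sum_yG_a(y)\leq\ell$. Since
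$z^{\ell-1}\geq1/e$, we have $R_{ay}\leq eG_a(y)$. For $y\notin H$, the Markov
property and stationarity give
\begin{gather}
G_a(y)=\one_{\{y=a\}}+z\sum_xG_a(x)p_{xy},\label{eq:green}\\
\sum_{a\notin H}\pi_aG_a(y)\leq\ell\pi_y\leq\ell K/n.\label{eq:load}
\end{gather}
The proof has three parts. We show that $g_a$ varies slowly, use this to draw
curves that rarely meet, and then apply the argument of the crossing lemma.

\paragraph*{Variation of $g_a$}
Let
\begin{equation*}
s_a(y)=\one_{\{y=a\}}+\sum_xf_{xy}\big(g_a(x)-g_a(y)\big)^+,
\end{equation*}
and put $v=1+g_a$. From $\log t\geq1-1/t$ we get
$(\sqrt\alpha-\sqrt{\alpha'})^2\leq\alpha\log(\alpha/\alpha')-\alpha+\alpha'$
for $\alpha,\alpha'>0$. Since the marginals of $f$ agree,
\begin{align*}
&\sum_{x,y}f_{xy}\big(\sqrt{v(x)}-\sqrt{v(y)}\big)^2
\leq\sum_{x,y}f_{xy}v(x)\log\frac{v(x)}{v(y)}\\
&\qquad=\sum_y\Big(G_a(y)-\sum_xG_a(x)p_{xy}\Big)\log v(y)\\
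&\qquad\leq\log v(a)\leq\log(1+\ell/\pi_a).
\end{align*}
The last line uses $\log v\geq0$ and the fact that the bracket is at most
$\one_{\{y=a\}}$, both on $H$ and, by~\eqref{eq:green}, outside $H$. We also
have $\sum_{x,y}f_{xy}(\sqrt{v(x)}+\sqrt{v(y)})^2\leq4(1+\ell)$. By the
Cauchy--Schwarz inequality,
\begin{equation*}
\sum_ys_a(y)\leq1+2\sqrt{(1+\ell)\log(1+\ell/\pi_a)}.
\end{equation*}
The function $t\mapsto\sqrt{\log(1+t)}$ is concave, and
$\sum_{a\in V}\pi_a(\ell/\pi_a)=n\ell$. Jensen's inequality gives
\begin{equation}\label{eq:switch}
\bar s:=\sum_{a\notin H}\pi_a\sum_ys_a(y)\leq C\sqrt{\ell\log(n\ell)}.
\end{equation}

\paragraph*{Curves that rarely meet}
Draw the transition diagram in the plane, with disjoint discs as nodes and
disjoint polygonal curves as arcs. Since $f$ is rational, there are arbitrarily
large integers $M$ for which all $Mf_{xy}$ are integers. Replace each arc
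$(x,y)$ by $Mf_{xy}$ disjoint parallel \emph{strands}. There are $M$ strands in
total.

At disc $y$, exactly $M\pi_y$ strands enter and $M\pi_y$ strands leave. Join
the entering ends to the leaving ends by pairwise disjoint \emph{chords} of the
disc. Such a matching is obtained by repeatedly pairing two ends of opposite
type that are adjacent among the unpaired ends. Also add a \emph{spoke} from
each entering end to the center of the disc, and from the center to each
leaving end. Spokes may cross chords. The resulting directed network does not
depend on $a$.

For each $a\notin H$, define a flow on this network. Every strand that leaves
disc $x$ carries $zg_a(x)/M$. Consider a chord of disc $y$ whose entering
strand comes from $x$.
\begin{itemize}
\item The chord carries $z\min\{g_a(x),g_a(y)\}/M$.
\item The spoke at its entering end carries $z(g_a(x)-g_a(y))^+/M$.
\item The spoke at its leaving end carries $z(g_a(y)-g_a(x))^+/M$.
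\end{itemize}
Flow is conserved at all strand ends. The net inflow at center $y$ is
$z\sum_xG_a(x)p_{xy}-zG_a(y)$. This is nonnegative for $y\in H$, and
by~\eqref{eq:green} it equals $G_a(y)/\ell-\one_{\{y=a\}}$ for $y\notin H$.

Decompose the flow into weighted cycles and weighted paths that start at center
$a$; the paths have total weight at most $1$. Keep only the paths that end at a
center $b\notin H\cup\{a\}$. Those ending at $b$ have total weight
$G_a(b)/\ell$. The kept paths avoid the discs of $H$, because no flow leaves
these discs. For $y\notin H$, the paths that meet disc $y$ have total weight at
most $G_a(y)$, by~\eqref{eq:green}. The paths that use a spoke of disc $y$
contain its center, so their total weight is at most $s_a(y)$.

Let $\theta=Ku/(n\ell)$. For distinct $a,b\notin H$, put
\begin{equation*}
q_{ab}=\min\{\pi_aG_a(b)/\ell,\ \theta\}.
\end{equation*}
Whenever $q_{ab}>0$, choose a path $\gamma_{ab}$ from $a$ to $b$ with
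probability proportional to its weight, independently for all pairs. Let
\begin{equation*}
\chi=\sum q_{ab}\,q_{a'b'}\,
\PP(\gamma_{ab}\cap\gamma_{a'b'}\neq\emptyset),
\end{equation*}
where the sum is over ordered quadruples of distinct nodes, and paths are
regarded as curves in the plane.

Distinct strands are disjoint, and so are distinct chords. Hence, if two paths
meet, either they share a strand, or they meet a common disc in which one of
them uses a spoke. By~\eqref{eq:load}, the sum of
$q_{ab}\PP(\gamma_{ab}\text{ uses a given strand})$ over all pairs is at most
$\ell/M$. Shared strands therefore contribute at most $M(\ell/M)^2$ to $\chi$,
and
\begin{equation*}
\chi\leq\frac{\ell^2}{M}+2\sum_{y\notin H}
\Big(\sum_{a\notin H}\pi_as_a(y)\Big)\Big(\sum_{a\notin H}\pi_aG_a(y)\Big).
\end{equation*}
Using~\eqref{eq:load} again and taking $M$ large, we obtain
\begin{equation}\label{eq:chi}
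\chi\leq3\bar s\,\ell K/n.
\end{equation}

\paragraph*{Counting intersections}
Let $\bar q=\sum q_{ab}$ and $p\in(0,1]$. Select each node independently with
probability $p$. Then select each pair $(a,b)$ of selected nodes independently
with probability $q_{ab}/\theta$. Whenever two selected pairs without a common
node have intersecting paths, delete one of them. By (F3), the remaining pairs
form a planar graph. By (F1), there are at most six of these ordered pairs per
selected node. Taking expectations,
\begin{equation*}
\frac{p^2\bar q}{\theta}-\frac{p^4\chi}{2\theta^2}\leq6pn.
\end{equation*}
If $\bar q\geq12n\theta$, the choice $p=12n\theta/\bar q$ gives
$\bar q^{\,3}\leq144n^2\theta\chi$. By~\eqref{eq:chi}, in all cases
\begin{equation*}
\bar q\leq12Ku/\ell+(432K^2u\bar s)^{1/3}.
\end{equation*}
For distinct $a,b\notin H$, we have $\pi_au\leq\ell\theta$, and hence
$\pi_a\min\{R_{ab},u\}\leq e\ell q_{ab}$. The terms with $a=b$ add up to at
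most $u$, and $R_{ab}=0$ if $a$ or $b$ lies in $H$. The sum in the lemma is
therefore at most $u+e\ell\bar q$, and~\eqref{eq:switch} completes the proof.
\qed

\section{Proof of Lemma~\ref{lem:wall}}\label{app:wall}
We write $\|\cdot\|$ for the norm of $L^2[0,w)$ and $\|\cdot\|_B$ for that of
$L^2(B)$. In this appendix, a course does not include the hub that may follow
it. Let $Y$ and $Y'$ be the heights before and after a course, and define
$(Au)(y)=\EE[u(Y')\mid Y=y]$. Each layer acts by the orthogonal projection that
averages a function over each of its bricks. Thus $A$ is a product of five
orthogonal projections. It is the same for all courses, because $r_q\geq1$ and
repeated averaging over $J_\kappa$ has no further effect. Put
$\DD(u)=\|u\|^2-\|Au\|^2$.

\paragraph*{Energy estimates and mixing}
Let $u_0=u,u_1,\dots,u_5=Au$ be obtained by applying the five projections in
turn. Then $\DD(u)=\sum_s\|u_s-u_{s-1}\|^2$. If $\Pi$ is the projection that
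produces $u_s$, then $u_s$ lies in its range, so
$\|u-\Pi u\|^2\leq\|u-u_s\|^2\leq5\DD(u)$. Let $\bar u_k$ be the mean of $u$ on
$J_k$. Summing over the three types of layers, and then using the overlaps of
consecutive bricks, we get
\begin{equation*}
\sum_{k=0}^\kappa\|u-\bar u_k\|_{J_k}^2
+\sum_{k=1}^\kappa(\bar u_k-\bar u_{k-1})^2\leq C\DD(u).
\end{equation*}
By the Cauchy--Schwarz inequality, if $U$ is a union of $s$ consecutive bricks,
one of which is $J_k$, then
\begin{equation}\label{eq:poincare}
\|u-\bar u_k\|_U^2\leq Cs^2\DD(u).
\end{equation}
If $\int u=0$, this gives $\|u\|^2\leq\|u-\bar u_0\|^2\leq Cw^2\DD(u)$, and so
$\|Au\|\leq e^{-c/w^2}\|u\|$. Both $A$ and its adjoint preserve the functions
of mean zero, so the adjoint obeys the same bound. Densities evolve by the
adjoint, which proves~\ref{it:mix}.

Let $B_0$ and $B_1$ be the parts of $[0,w)$ within distance $11$ of $0$ and of
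$w$, respectively, and let $B=B_0\cup B_1$. By~\eqref{eq:poincare},
\begin{equation}\label{eq:local}
\|u-\bar u_0\|_{B_0}^2+\|u-\bar u_\kappa\|_{B_1}^2\leq C\DD(u).
\end{equation}
With $U=[0,w)$, inequality~\eqref{eq:poincare} also gives
$w\bar u_k^2\leq2\|u\|^2+Cw^2\DD(u)$ for every $k$. Hence
\begin{equation}\label{eq:trace}
\|u\|_B^2\leq C\big(\|u\|^2/w+w\DD(u)\big).
\end{equation}

\paragraph*{The duration of one course}
Let $S$ be the number of bricks visited in course $q$. Put
$b_q=q\beta-\lfloor q\beta\rfloor$, $\psi_q=b_q\one_{J_\kappa}$ and
\begin{equation*}
Z=S-4+\psi_q(Y')-\psi_{q-1}(Y).
\end{equation*}
The agent visits exactly one brick in each of the first four layers, unless the
height lies in a gap of that layer. On the left, each of the two odd layers has
the gap $[0,1/2)$. On the right, the gaps of the four layers lie in $J_\kappa$
and have total length $\beta$.

Write $Z=Z_0+Z_1$. Here $Z_0$ is the indicator of a visit to $J_0$ in the end
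layer, minus the number of left gaps met, and $Z_1$ contains all other terms.
Both are bounded by an absolute constant. If $Y$ is uniform, then the height is
uniform throughout the course, and
\begin{equation}\label{eq:centered}
\begin{split}
w\,\EE Z_0&=1-2\cdot\tfrac12=0,\\
w\,\EE Z_1&=r_q-\beta+b_q-b_{q-1}=0.
\end{split}
\end{equation}

For $0<\lambda\leq1$ and $i\in\{0,1\}$, define
\begin{align*}
(A_\lambda u)(y)&=\EE[e^{\lambda Z}u(Y')\mid Y=y],\\
(F_iu)(y)&=\EE[Z_iu(Y')\mid Y=y].
\end{align*}
The height moves by less than $5$ during a course. Hence $Z_i=0$ unless $Y$ is
within distance $6$ of the corresponding side, in which case $Y'\in B_i$. Since
$A$ is a positive contraction, it follows that
\begin{equation*}
\|F_iv\|\leq C\|v\|_{B_i},\quad
|\langle Au,F_iv\rangle|\leq C\|u\|_{B_i}\|v\|_{B_i}.
\end{equation*}
The same argument applies to the remainder
$|e^{\lambda Z}-1-\lambda Z|\leq C\lambda^2(|Z_0|+|Z_1|)$, and it yields
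\begin{equation*}
\|A_\lambda u\|^2\leq\|Au\|^2+2\lambda\sum_{i=0}^1\langle Au,F_iu\rangle
+C\lambda^2\|u\|_B^2.
\end{equation*}
By~\eqref{eq:centered}, $\langle A1,F_i1\rangle=0$. Regarding $\bar u_0$ as a
constant function, we can therefore write
\begin{equation*}
\langle Au,F_0u\rangle=\langle A(u-\bar u_0),F_0u\rangle
+\langle A\bar u_0,F_0(u-\bar u_0)\rangle.
\end{equation*}
By~\eqref{eq:local}, this is at most $C\sqrt{\DD(u)}\,\|u\|_B$. The same bound
holds for $F_1$, with $\bar u_\kappa$ in place of $\bar u_0$. Consequently,
\begin{align*}
\|A_\lambda u\|^2&\leq\|u\|^2-\DD(u)+C\lambda\sqrt{\DD(u)}\,\|u\|_B
+C\lambda^2\|u\|_B^2\\
&\leq\|u\|^2-\tfrac12\DD(u)+C\lambda^2\|u\|_B^2.
\end{align*}
By~\eqref{eq:trace}, there is an absolute constant $c_1\in(0,1)$ such that
\begin{equation}\label{eq:norm}
\|A_\lambda\|^2\leq1+C\lambda^2/w\qquad\text{for }0<\lambda\leq c_1/\sqrt w.
\end{equation}

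\paragraph*{The duration of many courses}
For a hub that follows course $q$, let $Z=\psi_q(Y')-\psi_q(Y)$, where $Y$ and
$Y'$ are now the heights before and after the hub. The corresponding operator
is $u\mapsto e^{-\lambda\psi_q}\langle e^{\lambda\psi_q},u\rangle/w$. Its
squared norm is
\begin{equation*}
\Big(1+\frac{e^{-2\lambda b_q}-1}{w}\Big)
\Big(1+\frac{e^{2\lambda b_q}-1}{w}\Big)\leq1+\frac{C\lambda^2}{w},
\end{equation*}
so it also satisfies~\eqref{eq:norm}.

Let $W$ be the number of bricks visited in $m\leq\tau$ consecutive courses, and
let $\Sigma$ be the sum of the variables $Z$ over these courses and the hubs
between them. The terms involving $\psi$ telescope, so $W\leq4m+1+\Sigma$. By
the Markov property, $\EE e^{\lambda\Sigma}$ is the inner product of the
initial density with a product of at most $2m$ of the above operators applied
to the constant function $1$. Hence
\begin{equation*}
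\PP(W>4m+1+x)\leq\sqrt w\,\exp(-\lambda x+C\tau\lambda^2/w).
\end{equation*}
Take $\lambda=\min\{c_1/\sqrt w,\sqrt{w\log n/\tau}\}$, so that
$\tau\lambda^2/w\leq\log n$. Since $w\leq n$, the right side is at most $1/n$
when $x$ is a sufficiently large absolute multiple of $\lambda^{-1}\log n$.
This proves~\ref{it:time}. \qed

\end{document}
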